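# THE MINIMAX ERROR OF ORDERED SUBSPACE CLUSTERING IN THE GAUSSIAN MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ordered subspace clustering divides a sequence of noisy high-dimensional samples into consecutive blocks, each drawn from one subspace. Experiments indicate that locating the blocks directly is much more accurate than spectral clustering. This paper determines the best possible accuracy in a Gaussian model. There are $K$ blocks with lengths in $[n,2n]$, drawn isotropically from unknown $d$-dimensional subspaces of $\mathbb R^D$, with signal variance $\lambda$ and unit noise. Adjacent subspaces have squared chordal distance at least $\delta$. Put $a=d(1+\lambda)^2/\lambda^2$ and $b=(D-d)/\lambda^2$. If $\delta\le D/40$ and $n/(a+b)$ is bounded away from one, the minimax number of mislabeled samples per block is, up to constant factors and an additive constant,

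$$\min\Big\{n,\ \frac{1+\lambda}{\lambda^2\delta}+\frac{\Psi}{n\delta^2}\Big\},\qquad \Psi=\begin{cases}(a+b)^2,&n<a+b,\\ ab,&n>a+b.\end{cases}$$

The constants do not depend on $K,n,d,D,\lambda,\delta$, and there are no logarithmic factors. When $a$ and $b$ have different orders, the error can therefore jump at $n=a+b$, even from a constant fraction of each block to a bounded number of samples. A polynomial-time method based on local self-representations attains the rate, given $K$, $n$ and $d$. For two blocks, whenever the rate is unbounded but $o(n)$, its accuracy tends to one, while every method that ignores the order has worst-case accuracy tending to one half.

## 1 INTRODUCTION

Video frames, motion-capture records and similar data arrive in a sequence. Over a stretch of time the samples stay near one low-dimensional subspace, and then the subspace changes. The usual clustering pipeline writes each sample as a combination of the others and applies spectral clustering to the resulting affinity matrix. The works Tierney et al. (2014) and Li et al. (2015) bring the order into the first stage through penalties. The work Anonymous (n.d.), which is the starting point of this paper, brings it into the second stage by partitioning the affinity matrix into consecutive diagonal blocks, and reports large gains in accuracy. Its analysis concerns the expected objective for a block-constant affinity matrix with added noise. It leaves open what can be achieved from the samples themselves, and why spectral clustering falls so far behind.

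Existing theory addresses neighboring questions. The works Soltanolkotabi et al. (2014) and Heckel & Bölcskei (2015) analyze unordered noisy subspace clustering for sufficiently separated subspaces. The closest work is Wang et al. (2021), which localizes general covariance changes at the minimax rate, up to logarithms. It measures changes in operator norm and requires blocks longer than the ambient dimension. The works Li & Chen (2012) and Cai & Ma (2013) test covariance matrices in Frobenius norm. The work Silin & Fan (2020) tests equality of eigenspaces, and Brahma et al. (2026) obtain minimax results for the analogous fixed-rank problem on networks. The works Dörnemann & Paul (2024) and Jia et al. (2026) study breaks in spiked and factor models. To our knowledge, the optimal clustering error has not been determined for the following model.

**Definition 1.1 (Ordered Subspace Model).** Fix integers $1\le d<D$, $K\ge2$, $n\ge1$, and reals $\lambda>0$, $0<\delta\le\min\{d,D-d\}$. An *instance* consists of indexes $0=c_0<\dots<c_K=N$ with $n\le c_k-c_{k-1}\le2n$, and rank-$d$ orthogonal projections $P_1,\dots,P_K$ with

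$$\operatorname{dist}(P_k,P_{k+1}):=\tfrac12\|P_k-P_{k+1}\|_F^2\ge\delta .$$

The samples are independent, with $x_i\sim\mathcal N(0,\Sigma_k)$ for $c_{k-1}<i\le c_k$, where $\Sigma_k=I+\lambda P_k$. For a labeling with $K$ labels, $\operatorname{err}$ is the number of mislabeled samples under the best matching of labels to blocks. The minimax error per block is

$$\mathcal R=\inf_{\text{methods}}\ \sup_{\text{instances}}\ \mathbb E[\operatorname{err}]/K.$$

The distance is the sum of the squared sines of the principal angles. The subspaces may intersect, and $n$ may be smaller than $d$. The paper makes three contributions in this model, all for $n$ outside a window $(1\pm\varepsilon)(a+b)$.

1) We give a polynomial-time partition method with the error stated in the abstract. It does not need to know $\lambda$ or $\delta$ (Theorem 3.1).

2) For $\delta\le D/40$, we prove a lower bound that matches up to constant factors and an additive constant (Theorem 3.2). This locates the jump in the rate at $n=a+b$, including the leading constant.

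3) Under the same condition and for $K=2$, we show that the same quantity bounds the accuracy of every method that ignores the order (Theorem 3.3).

## 2 REVIEW OF SELF-REPRESENTATION AND THE SPECTRAL THRESHOLD

Write $\bar d=D-d$, $r=\min\{d,\bar d\}$ and

$$\kappa=\frac{\lambda}{1+\lambda},\qquad \rho=\kappa\lambda\delta,\qquad a=\frac d{\kappa^2},\qquad b=\frac{\bar d}{\lambda^2},\qquad n_*=a+b .$$

Two block distributions at distance $\delta$ have Kullback–Leibler divergence $\rho/2$. When $a\ll b$, the value $n_*$ is the classical sample size at which leading eigenvalues separate from the noise (Baik et al., 2005; Paul, 2007). When $b\ll a$, it is the corresponding threshold for the smallest eigenvalues (Baik & Silverstein, 2006). We need nonasymptotic versions for growing $d$, and prove them in Appendix A.

Let the rows of $X\in\mathbb R^{m\times D}$ form a dictionary. Least-squares representation (Lu et al., 2012) gives a sample $x$ the coefficients $z=(XX^{\mathrm T}+\gamma I)^{-1}Xx$. The total affinity of $x$ to the dictionary, $\sum_i z_i\langle x_i,x\rangle$, is a quadratic form in $x$. We use two such forms:

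$$S(X)=\frac1mX^{\mathrm T}X,\qquad M(X)=\sum_{j=1}^d\frac{\ell_j}{\ell_j-\tau}\,v_jv_j^{\mathrm T},\qquad \tau=(\bar d-m)_+ .\tag{1}$$

Here $\ell_1\ge\ell_2\ge\cdots$ and $v_j$ are the eigenvalues and unit eigenvectors of $X^{\mathrm T}X$. If $\ell_d\le\tau$, set $M=S$. The form $S$ is the rescaled limit $\gamma\to\infty$. The form $M$ keeps $d$ components and uses the nonpositive penalty $\gamma=-\tau$. A similar eigenvalue correction appears in Yata & Aoshima (2012).

## 3 OPTIMAL BLOCK-DIAGONAL STRUCTURE LEARNING

Fix $\varepsilon\in(0,1/2]$ and assume

$$|n/n_*-1|\ge\varepsilon .\tag{2}$$

Define

$$V=1+\frac1\rho+\frac{\Psi}{n\delta^2},\qquad \Psi=\begin{cases}n_*^2,&n<n_*,\\ ab,&n>n_*.\end{cases}\tag{3}$$

The term $1/\rho$ is present even when the subspaces are known. The last term is the cost of not knowing them. Throughout, $c$, $C$ and the constants in $\lesssim,\gtrsim,\asymp$ are positive and depend only on $\varepsilon$.

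### 3.1 Partition by Local Self-Representation

Put $g=\lfloor\varepsilon n/40\rfloor$ and $m=n-5g$. A *probe* at $(t,w)$ leaves out the gap $(t-w,t+w]$. On each side of the gap, it uses the nearest $g$ samples as a test window and the next $m$ samples as a dictionary. Call the dictionaries $X_L$ and $X_R$. For each

$$Q\in\{S(X_L)-S(X_R),\ M(X_L)-M(X_R)\},$$

the probe computes the scores $s_i=x_i^{\mathrm T}Qx_i$ and the contrast

$$T=\frac{\bar s_L-\bar s_R}{(\hat\sigma_L^2+\hat\sigma_R^2)^{1/2}},$$

using the empirical means and variances of the two test windows, with $0/0=0$. The numerator is the affinity within the two sides minus the affinity across them. The probe keeps the $Q$ with the larger contrast.

**Algorithm 1** Local Block Partition.

> **Input:** $x_1,\dots,x_N$ and $K,n,d,\varepsilon$. If $g<2$, output any partition.
>
> 1. Run the probe $(t,g)$ at every multiple $t$ of $g$ in $[m+3g,\,N-m-3g]$.
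> 2. Repeat $K-1$ times: select the remaining grid point of largest contrast, and delete all grid points at distance less than $4g$ from it.
> 3. For each selected $t$, run the probe $(t,2g)$. Using its scores, choose $\hat t\in(t-2g,t+2g]$ to maximize $\sum_{t-2g<i\le\hat t}\big(s_i-\tfrac12(\bar s_L+\bar s_R)\big)$.
>
> **Output:** the $K-1$ partition indexes $\hat t$.

The main cost is $O(K/\varepsilon)$ singular value decompositions of $m\times D$ matrices.

**Theorem 3.1.** Under (2), on every instance of Definition 1.1, Algorithm 1 satisfies $\mathbb E[\operatorname{err}]\le CK\min\{n,V\}$.

*Proof.* See Appendix A. □

### 3.2 Limits of Ordered and Unordered Clustering

**Theorem 3.2.** If (2) holds and $\delta\le D/40$, then $1+\mathcal R\ge c\min\{n,V\}$.

*Proof.* See Appendix B. □

**Corollary 3.2.1.** Under the same assumptions, $1+\mathcal R\asymp\min\{n,V\}$. Along any sequence of such parameters with $\varepsilon$ fixed and $n\to\infty$, the minimax fraction of mislabeled samples tends to zero if and only if $n\delta/\sqrt\Psi\to\infty$.

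The second statement follows from the first because $\sqrt\Psi\ge\sqrt{ab}\ge\delta/\rho$. Thus the smallest resolvable distance is $(a+b)/n$ below the threshold and $\sqrt{ab}/n$ above it.

Call a possibly randomized method *order-blind* if permuting the samples permutes the distribution of its output in the same way. Sparse, low-rank and least-squares self-representation followed by spectral clustering are order-blind, provided initialization and tie-breaking are symmetric.

**Theorem 3.3.** Suppose (2) holds, $\delta\le D/40$ and $K=2$. For every order-blind method there is an instance on which

$$\mathbb E[1-\operatorname{err}/N]\le\tfrac12+C\min\{n,V\}^{-1/4}.$$

*Proof.* See Appendix C. □

Throughout the range $1\ll V\ll n$, Algorithm 1 therefore has accuracy $1-o(1)$, while order-blind methods are no better than guessing in the worst case.

## 4 EXAMPLES

The following are consequences of the theorems, not numerical experiments. In each case $\lambda=1$ and $D\to\infty$.

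| Subspaces | Distance | Block length | Order of $1+\mathcal R$ |
|---|---|---|---|
| $d=1$ | $\delta=1$ | $n\approx0.99D$ | $n$ |
| $d=1$ | $\delta=1$ | $n\approx1.01D$ | $1$ |
| $d=1$ | $\delta=D^{-1/4}$ | $n\approx1.01D$ | $n^{1/2}$ |
| $d=D/2$ | $\delta=d^{1/2}$ | $n\approx d^{3/4}$ | $n^{1/3}$ |

1) The first two rows show the jump. Lengthening the blocks by about two percent reduces the error from a constant fraction to a bounded number of samples per block.

2) In the last two rows, the ordered error fraction vanishes, while for $K=2$ every order-blind method is at chance in the worst case.

3) In the last row, a block has far fewer samples than its subspace has dimensions. Any $n\gg d^{1/2}$ satisfying (2) gives a vanishing error fraction. With equal principal angles, the general guarantee of Wang et al. (2021) requires $n\gtrsim d^{3/2}\log N$.

## 5 CONCLUSIONS

In the Gaussian model, under (2) and for $\delta\le D/40$, the single quantity $V$ determines the minimax error of ordered subspace clustering and limits clustering without the order. The results assume a common dimension and signal strength, known noise variance, and comparable block lengths. They do not describe the critical window around $n_*$ or the probability of exact recovery. Whether the cut objectives of Anonymous (n.d.), applied to one global affinity matrix, attain the same rate remains open.

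## REFERENCES

Anonymous. Block-diagonal structure learning for subspace clustering. Manuscript under double-blind review, n.d.

J. Baik, G. Ben Arous, and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 2005.

J. Baik and J. W. Silverstein. Eigenvalues of large sample covariance matrices of spiked population models. *J. Multivariate Anal.*, 2006.

A. Bloemendal and B. Virág. Limits of spiked random matrices II. *Ann. Probab.*, 2016.

R. Brahma, J. Agterberg, and Y. Chen. Two-sample hypothesis testing for subspace equality in network data. arXiv:2606.06482, 2026.

T. T. Cai and Z. Ma. Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli*, 2013.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, 2001.

N. Dörnemann and D. Paul. Detecting spectral breaks in spiked covariance models. arXiv:2404.19176, 2024.

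I. Dumitriu and A. Edelman. Matrix models for beta ensembles. *J. Math. Phys.*, 2002.

R. Heckel and H. Bölcskei. Robust subspace clustering via thresholding. *IEEE Trans. Inf. Theory*, 2015.

L. Jia, S. Hu, and Z. Gao. Structural change detection in high-dimensional transformed factor models via canonical correlation analysis. arXiv:2606.01553, 2026.

J. Li and S. X. Chen. Two sample tests for high-dimensional covariance matrices. *Ann. Statist.*, 2012.

S. Li, K. Li, and Y. Fu. Temporal subspace clustering for human motion segmentation. In *ICCV*, 2015.

C.-Y. Lu, H. Min, Z.-Q. Zhao, L. Zhu, D.-S. Huang, and S. Yan. Robust and efficient subspace segmentation via least squares regression. In *ECCV*, 2012.

A. Onatski, M. J. Moreira, and M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.*, 2013.

D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica*, 2007.

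A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra. Optimality and sub-optimality of PCA I: Spiked random matrix models. *Ann. Statist.*, 2018.

I. Silin and J. Fan. Hypothesis testing for eigenspaces of covariance matrix. arXiv:2002.09810, 2020.

M. Soltanolkotabi, E. Elhamifar, and E. J. Candès. Robust subspace clustering. *Ann. Statist.*, 2014.

S. Tierney, J. Gao, and Y. Guo. Subspace clustering for sequential data. In *CVPR*, 2014.

D. Wang, Y. Yu, and A. Rinaldo. Optimal covariance change point localization in high dimensions. *Bernoulli*, 2021.

K. Yata and M. Aoshima. Effective PCA for high-dimension, low-sample-size data with noise reduction via geometric representations. *J. Multivariate Anal.*, 2012.

## APPENDIX

We write $\|\cdot\|$ for the operator norm and $\langle A,B\rangle=\operatorname{tr}(A^{\mathrm T}B)$. Two standard facts are used repeatedly.

**(G)** For $j\ge l$, with probability at least $1-2e^{-t^2/2}$, all singular values of a standard Gaussian $j\times l$ matrix lie within $\sqrt l+t$ of $\sqrt j$ (Davidson & Szarek, 2001).

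**(Q)** If $x\sim\mathcal N(0,\Sigma)$ and $Q$ is symmetric, then $x^{\mathrm T}Qx$ has mean $\langle Q,\Sigma\rangle$, variance $2\|\Sigma^{1/2}Q\Sigma^{1/2}\|_F^2$, and fourth central moment at most 15 times its squared variance.

Since $(1+\lambda)^2\le\lambda^2+2(1+\lambda)$, we also have

$$\kappa^{-2}\le1+2\delta/\rho.\tag{4}$$

## A PROOF OF THEOREM 3.1

Because $\operatorname{err}\le2Kn$, we may assume $V\le n$ and $g\ge2$. For two adjacent blocks, numbered 1 and 2, put $\|Q\|_{(k)}=\|\Sigma_k^{1/2}Q\Sigma_k^{1/2}\|_F$.

**Proposition A.1.** Suppose the two dictionaries of a probe lie in blocks 1 and 2 respectively. With probability at least $1-CV/n$, one of its two matrices $Q$ satisfies

$$\frac{\langle Q,\Sigma_1-\Sigma_2\rangle}{\big(2\|Q\|_{(1)}^2+2\|Q\|_{(2)}^2\big)^{1/2}}\ge\gamma:=\frac{c}{\sqrt V}.$$

Sections A.1–A.3 prove the proposition, and Section A.4 deduces the theorem.

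As $V$ decreases in $\delta$, it suffices to treat $\operatorname{dist}(P_1,P_2)=\delta$. In the decomposition $\operatorname{range}P_1\oplus\ker P_1$,

$$H:=P_1-P_2=\begin{pmatrix}H_1&J^{\mathrm T}\\J&-H_2\end{pmatrix},\qquad 0\preceq H_i\preceq I,\quad \operatorname{tr}H_i=\delta,\quad\|J\|_F^2\le\delta .$$

Expansion gives $\|H\|_{(1)}^2=2(1+\lambda)\delta+\lambda^2\|H_1\|_F^2$. By symmetry between the blocks,

$$\|H\|_{(k)}^2\le2\lambda^2\delta^2V,\qquad k=1,2.\tag{5}$$

A small constant $\eta=\eta(\varepsilon)$ will be fixed in Section A.3.

### A.1 The form $S$

Suppose that $n<n_*$, or that $n>n_*$ and $\min\{a,b\}>\eta m$. In both cases $n\lesssim n_*$ and $n_*^2/(n\delta^2)\lesssim V\le n$. Hence $\delta\gtrsim1$, and (4) gives $1/(\kappa^2\delta)\lesssim V$.

Take $Q=S_1-S_2$, where $S_j$ is computed from dictionary $j$. The numerator $\lambda\langle Q,H\rangle$ has mean $2\lambda^2\delta$. By (Q) and (5), its variance is $O(\lambda^4\delta^2V/m)$. It therefore exceeds $\lambda^2\delta$ with probability $1-O(V/n)$.

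Put $v=\lambda^2\delta\sqrt V$. By (5), it remains to show that $F=\|S_j-\Sigma_j\|_{(k)}\lesssim v$ for $j,k\in\{1,2\}$. We have $F=\|\hat\Gamma-\Gamma\|_F$, where $\hat\Gamma$ is a sample covariance with mean $\Gamma=\Sigma_k^{1/2}\Sigma_j\Sigma_k^{1/2}$. Here $\operatorname{tr}\Gamma\le\operatorname{tr}\Sigma_1^2=\lambda^2n_*$ and $\|\Gamma\|\le(1+\lambda)^2\lesssim v\sqrt V$. Thus

$$\mathbb EF^2=\frac{(\operatorname{tr}\Gamma)^2+\operatorname{tr}\Gamma^2}{m}\lesssim v^2 .$$

As a function of the underlying standard Gaussians, $F$ has squared gradient at most $4\|\Gamma\|\|\hat\Gamma\|/m$. The Gaussian Poincaré inequality gives

$$\operatorname{Var}F\le\frac4m\|\Gamma\|(\|\Gamma\|+\mathbb EF)\lesssim v^2V/n .$$

Chebyshev's inequality completes this case.

### A.2 Two lemmas on the form $M$

In the remaining case, (2) and $m\ge(1-\varepsilon/8)n$ give

$$a+b\le(1-\varepsilon/2)m,\qquad\min\{a,b\}\le\eta m.\tag{6}$$

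Write the first dictionary as $X=[\sqrt{1+\lambda}\,A,\ Z]$, with independent standard Gaussian matrices $A\in\mathbb R^{m\times d}$ and $Z\in\mathbb R^{m\times\bar d}$. Let $W$ contain the top $d$ eigenvectors of $XX^{\mathrm T}$, and let $\Lambda=\operatorname{diag}(\ell_1,\dots,\ell_d)$. When $\ell_d>\tau$, we have $M=YY^{\mathrm T}$ with $Y=X^{\mathrm T}W(\Lambda-\tau)^{-1/2}$. Its upper block $Y_1$ is square, and its lower block is $Y_2$. They satisfy

$$\begin{aligned}Y_1^{\mathrm T}Y_1&=I-(\Lambda-\tau)^{-1/2}W^{\mathrm T}(ZZ^{\mathrm T}-\tau)W(\Lambda-\tau)^{-1/2},\\ Y_2&=Z^{\mathrm T}W(\Lambda-\tau)^{-1/2}.\end{aligned}\tag{7}$$

**Lemma A.2.** Assume (6) with $\eta$ sufficiently small. Let $0<u\le\kappa^2m$ and $\zeta^2=(D+u)/(\lambda^2m)$, so that $\zeta^2\le2$. The event $\mathcal E_u$ that

$$\ell_d-\tau\gtrsim(1+\lambda)m,\qquad\|Y_1Y_1^{\mathrm T}-I\|\lesssim\zeta,\qquad\|Y_2\|^2\lesssim(1+\lambda)\zeta^2$$

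has probability at least $1-Ce^{-cu}$. The constants do not depend on $\eta$.

*Proof.* Let the columns of $O$ be an orthonormal basis of the range of $A$. Apply (G) to $A$, $Z$ and the Gaussian matrix $Z^{\mathrm T}O$, with $t$ a small multiple of $\sqrt u$. Since $d\le a$, we get $\sigma_{\min}(A)\ge\varepsilon\sqrt m/8$.

Suppose $\tau>0$. Then $m<\bar d\le\lambda^2m$, so $\lambda>1$. Restricting $XX^{\mathrm T}$ to the range of $A$ gives

$$\ell_d\ge(1+\lambda)\sigma_{\min}(A)^2+\bar d-2\sqrt{\bar d}\,(\sqrt d+t).$$

As $\sqrt{d\bar d}\le\lambda\sqrt{ab}\le\lambda m\sqrt\eta$, the first bound follows. The other two follow from (7), since $\|ZZ^{\mathrm T}-\tau\|\lesssim\sqrt{m\bar d}$ and $\|Z\|^2\lesssim\bar d$.

Suppose $\tau=0$. Then $\ell_d\ge(1+\lambda)\sigma_{\min}(A)^2$ gives the first bound, and $Y$ has orthonormal columns. The third bound is trivial unless $(1+\lambda)\zeta^2$ is below a small constant. In that situation $\ell_d-\|Z\|^2\gtrsim\lambda m$. For $\lambda$ above a large constant this holds because $\|Z\|^2\le9m$. For smaller $\lambda$ it holds because $\sigma_{\min}(A)^2$ and $\|Z\|^2$ both equal $m(1+O(\lambda\zeta))$.

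The lower block row of $X^{\mathrm T}XY=Y\Lambda$ now gives

$$\|Y_2\|\le\frac{\sqrt{1+\lambda}\,\|Z^{\mathrm T}O\|\,\|A\|}{\ell_d-\|Z\|^2}\lesssim\sqrt{1+\lambda}\,\zeta .$$

Finally, $(1+\lambda)\zeta\lesssim1$, using $D\le2m$ when $\lambda\ge1$. Hence $\|Y_1Y_1^{\mathrm T}-I\|=\|Y_2\|^2\lesssim\zeta$. □

The next lemma supplies the exact threshold. It uses the block form of Gaussian bidiagonalization (Dumitriu & Edelman, 2002; Bloemendal & Virág, 2016).

**Lemma A.3.** Fix an integer $k_0\ge2$ and $\omega\in(0,1)$. Let $G$ be a standard Gaussian $m\times(q+p)$ matrix, with $q/\min\{m,p\}$ sufficiently small in terms of $k_0,\omega$. Put $E_\pm=(\sqrt m\pm\sqrt p)^2$, and let $z_0$ denote the first $q$ coordinates of $z$. The following hold with probability at least $1-C'e^{-c'\min\{m,p\}}$, where $c',C'$ depend only on $k_0,\omega$.

1) For all $z$, $|Gz|^2\le(E_++\omega\sqrt{mp})|z|^2$. If $p<m$, also $|Gz|^2\ge(E_--\omega\sqrt{mp})|z|^2$.

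2) For each sign there is a $q$-dimensional subspace on which $|z|^2\le k_0|z_0|^2$ and

$$\Big||Gz|^2-E_\pm|z|^2+(p\pm\sqrt{mp})|z_0|^2\Big|\le\frac2{k_0}\sqrt{mp}\,|z_0|^2 .$$

*Proof.* Part 1 follows from (G).

For part 2, let $U_0$ be the frame of the first $q$ coordinates. Alternately apply $G$ and $G^{\mathrm T}$, project off the frames already found, and take the polar decomposition. This produces mutually orthogonal $q$-frames $U_j$ in $\mathbb R^{q+p}$ and $O_j$ in $\mathbb R^m$ with

$$GU_0=O_0R_0,\qquad GU_j=O_{j-1}B_j+O_jR_j\quad(1\le j<k_0).$$

By rotation invariance, $R_j$ and $B_j$ are the positive polar factors of standard Gaussian matrices of sizes $(m-jq)\times q$ and $(p-(j-1)q)\times q$. By (G), they differ from $\sqrt m\,I$ and $\sqrt p\,I$ by at most a prescribed small multiple of $\min\{\sqrt m,\sqrt p\}$.

Take $z=\sum_{j<k_0}f_jU_jz_0$ with $f_j=(\pm1)^j(1-j/k_0)$. Up to an error of $\sqrt{mp}/k_0$, the ratio $|Gz|^2/|z_0|^2$ equals

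$$\sum_{j<k_0}(\sqrt m f_j+\sqrt p f_{j+1})^2=E_\pm\sum_{j<k_0}f_j^2-p\mp\sqrt{mp}\,(1+1/k_0).\qquad□$$

### A.3 Signal and noise of the form $M$

Let $\eta_1\in(0,1)$ be a small constant, chosen before $\eta$, and set $u=\eta_1m\min\{\rho/r,\kappa^2\}$. Since $\kappa^2n\ge d\ge\max\{1,\delta\}$, inequality (4) gives

$$e^{-cu}\lesssim\frac{r^2}{n^2\rho^2}+\frac1{(\kappa^2n)^2}\le\frac{ab}{n^2\delta^2}+\frac{1+2/\rho}{n}\lesssim\frac Vn .$$

We may thus work on $\mathcal E_u$. Put $\Xi=M-P_1$. We will show that, with probability $1-O(V/n)$,

$$\|\Xi\|_{(1)}^2+\|\Xi\|_{(2)}^2\lesssim\lambda^2\delta^2V\qquad\text{and}\qquad\langle M,H\rangle\gtrsim\delta.\tag{8}$$

Together with (5) and the symmetric statement for the second dictionary, this proves Proposition A.1.

**Noise.** Lemma A.2, applied block by block, gives $\|\Sigma_1^{1/2}\Xi\Sigma_1^{1/2}\|\lesssim(1+\lambda)\zeta$. The rank of $\Xi$ is at most $2r$: if $\tau=0$ it is a difference of rank-$d$ projections, and if $\tau>0$ then $r=d$. Hence

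$$\|\Xi\|_{(1)}^2\lesssim\frac{r(D+u)}{\kappa^2m}\lesssim\frac{\lambda^2ab}{m}+\frac{\rho}{\kappa^2}\lesssim\lambda^2\delta^2V.\tag{9}$$

By Chebyshev's inequality, $\|ZH_2^{1/2}\|_F^2\le2m\delta$ with probability $1-O(1/m)$. Then (7) gives

$$\langle M_{22},H_2\rangle=\|H_2^{1/2}Y_2\|_F^2\lesssim\delta/(1+\lambda).\tag{10}$$

Extend $H_2$ by zero to $\mathbb R^D$. We have $\Sigma_2\preceq2\Sigma_1+2\lambda H_2$, $\ H_2^{1/2}\Xi=H_2^{1/2}YY^{\mathrm T}$ and $\|\Sigma_1^{1/2}Y\|^2\lesssim1+\lambda$. Therefore

$$\|\Xi\|_{(2)}^2\lesssim\|\Xi\|_{(1)}^2+\lambda\|H_2^{1/2}\Xi\Sigma_1^{1/2}\|_F^2+\lambda^2\|H_2^{1/2}\Xi H_2^{1/2}\|_F^2\lesssim\|\Xi\|_{(1)}^2+\lambda\delta+\kappa^2\delta^2 .$$

This proves the first part of (8).

**Signal.** Write

$$\langle M,H\rangle=\langle M_{11},H_1\rangle-\langle M_{22},H_2\rangle+2\langle M_{21},J\rangle .$$

The law of $X$ and the event $\mathcal E_u$ are invariant under the action of $O(d)\times O(\bar d)$ on the columns. Condition on the orbit of $X$. A uniformly rotated vector in an irreducible orthogonal representation has a scalar second-moment matrix. Apply this to $\bar d\times d$ matrices and to traceless symmetric matrices. On $\mathcal E_u$, using (9), we obtain:

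- $\langle M_{21},J\rangle$ has conditional second moment at most $\delta\|M_{21}\|_F^2/(d\bar d)$.
- $\langle M_{11},H_1\rangle$ has conditional mean $\delta\operatorname{tr}M_{11}/d$ and variance at most $2\|\Xi_{11}\|_F^2/d\lesssim\delta^2V/a$.
- $\langle M_{22},H_2\rangle$ has conditional mean $\delta\operatorname{tr}M_{22}/\bar d$ and variance at most $2\|\Xi_{22}\|_F^2/\bar d\lesssim\delta^2V/b$.

For every $u'\le u$, Lemma A.2 gives $\|M_{21}\|_F^2\lesssim r(D+u')/(\kappa\lambda m)$ outside probability $Ce^{-cu'}$. Integrating this tail bound yields

$$\mathbb E\big[\langle M_{21},J\rangle^2;\ \mathcal E_u\big]\lesssim\delta^2/(\rho m).$$

So the off-diagonal term is below any fixed multiple of $\delta$ with probability $1-O(V/n)$. It remains to show that $\langle M_{11},H_1\rangle-\langle M_{22},H_2\rangle\gtrsim\delta$.

*Case 1: $D\le\eta_1\lambda^2m$.* Here $\zeta^2\le2\eta_1$ and $\langle M_{11},H_1\rangle\ge(1-C\zeta)\delta$. By (10) and Lemma A.2,

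$$\langle M_{22},H_2\rangle\lesssim\delta\min\{(1+\lambda)^{-1},(1+\lambda)\zeta^2\}\le\delta\zeta .$$

A sufficiently small $\eta_1$, now fixed, settles this case.

For the other cases, take $k_0=\lceil64/\varepsilon^2\rceil$, then $\omega$ small, and finally $\eta\le\eta_1/2$ small. In both cases the failure probability of Lemma A.3 is $O(e^{-c\kappa^2m})=O(V/n)$.

*Case 2: $D>\eta_1\lambda^2m$ and $a\le\eta m$.* Then $b\ge\eta_1m/2$ and $d\le\eta\kappa^2m$. Apply Lemma A.3 to $G=[A,Z]$ with $q=d$ and $p=\bar d$. For $z=\Sigma_1^{1/2}y$ we have $Xy=Gz$ and $|y|^2=|z|^2-\kappa|z_0|^2$. With $\nu=\sqrt{b/m}\le1-\varepsilon/4$,

$$\kappa E_+-\bar d-\sqrt{m\bar d}=m\lambda(1-\nu)\frac{1+\lambda\nu}{1+\lambda}\ge(1-\nu)\sqrt{m\bar d}\ge\frac\varepsilon4\sqrt{m\bar d}.$$

Part 2 of the lemma and the Courant–Fischer theorem give $\ell_d\ge E_++c\sqrt{m\bar d}$. Put $E=E_++\omega\sqrt{m\bar d}$ with $\omega\le c/2$. Then $\|G\|^2\le E$ and $\ell_d-E\gtrsim\lambda m$.

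If $\lambda\le1$, then $E\lesssim m$. Every unit vector $y$ in the top eigenspace satisfies $\ell_d\le E(1+\lambda|P_1y|^2)$, so $|P_1y|\gtrsim1$. Since $M$ dominates the projection onto that eigenspace, $M_{11}\succeq cI$.

If $\lambda>1$, then $0\le E-\tau\le5\lambda m$. By (7),

$$Y_1^{\mathrm T}Y_1\succeq\operatorname{diag}\Big(\frac{\ell_j-E}{\ell_j-\tau}\Big)\succeq cI,$$

and again $M_{11}\succeq cI$.

On the other hand, $\operatorname{tr}M_{22}/\bar d\lesssim d(1+\lambda)/\bar d\le a/b\le2\eta/\eta_1$. As $b\gtrsim n$, the variance bound above gives $\langle M_{22},H_2\rangle\le c\delta/2$ with probability $1-O(V/n)$.

*Case 3: $D>\eta_1\lambda^2m$ and $b\le\eta m$.* Then $d\ge\eta_1\lambda^2m/2$. Together with $a\le m$, this gives $\lambda\lesssim1$, $a\gtrsim m$, $\bar d\le2\eta d/\eta_1$ and $\tau=0$.

Apply Lemma A.3 to $G=[Z,A]$ with $q=\bar d$ and $p=d$, listing the coordinates of $\ker P_1$ first. For $z=(1+\lambda)^{-1/2}\Sigma_1^{1/2}y$ we have $|Xy|^2=(1+\lambda)|Gz|^2$ and $|y|^2=|z|^2+\lambda|z_0|^2$. Moreover,

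$$\lambda E_-+d-\sqrt{md}=\lambda(\sqrt m-\sqrt d)(\sqrt m-\sqrt a)\ge\frac{\varepsilon^2}{16}\sqrt{md}.$$

By part 2, the $\bar d$ smallest eigenvalues of $X^{\mathrm T}X/(1+\lambda)$ are at most $E_--c\sqrt{md}$. By part 1, every unit vector $y$ in the span of their eigenvectors satisfies

$$(E_--\omega\sqrt{md})\big(1-\kappa|(I-P_1)y|^2\big)\le E_--c\sqrt{md}.$$

Since $E_-\le m$ and $\sqrt{md}\gtrsim\kappa m$, it follows that $|(I-P_1)y|\gtrsim1$. The projection onto this span is $I-M$, so $M_{22}\preceq(1-c)I$.

Also $\operatorname{tr}M_{11}\ge d-\bar d$. As $a\gtrsim n$, the variance bound gives $\langle M_{11},H_1\rangle\ge(1-c/2)\delta$ with probability $1-O(V/n)$. This proves (8) and Proposition A.1. □

### A.4 From probes to the partition

Call a grid point *near* $c_k$ if its distance from $c_k$ is less than $2g$, and *far* if it is near no boundary. The *designated* point for $c_k$ is the grid point in $(c_k-g,c_k]$. Call a probe *clean* if its left dictionary and test window lie in one block and its right ones lie in the next. Since $m+5g=n$, the probe $(t,g)$ is clean at designated points, and $(t,2g)$ is clean at all near points. At a far point, both test windows of $(t,g)$ lie in one block.

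For any of these probes, condition on the dictionaries. Let $\mu_L,\mu_R$ be the means of the scores in the two test windows, and let $\sigma^2$ be the sum of their variances. By (Q) and Chebyshev's inequality, with probability $1-O(V/n)$ the following holds for both choices of $Q$: the empirical means are within $\gamma\sigma/40$ of $\mu_L,\mu_R$, and the denominator of $T$ lies in $[\sigma/2,2\sigma]$.

On this event a far point has $T\le\gamma/10$. If the conclusion of Proposition A.1 also holds, a clean probe has $T\ge19\gamma/40$, and the score that it keeps satisfies

$$\mu_L-\tfrac12(\bar s_L+\bar s_R)\ge\frac{\gamma\sigma}{20},\qquad\tfrac12(\bar s_L+\bar s_R)-\mu_R\ge\frac{\gamma\sigma}{20}.\tag{11}$$

**Selection.** Let $f_1$ count the designated points with $T<\gamma/4$, and let $f_2$ count the far points with $T\ge\gamma/4$. There are $O(K)$ grid points, so $\mathbb E(f_1+f_2)\lesssim KV/n$.

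Each selection deletes at most one designated point. Step 2 can therefore be completed, and at least $K-1-f_1$ selected points have $T\ge\gamma/4$. Consequently the number $f$ of selected far points is at most $f_1+f_2$. At most one point near each boundary is selected, so exactly $f$ boundaries are missed.

**Refinement.** Fix any $t$ near $c_k$, whether selected or not, and consider the output $\hat t$ of Step 3. The samples in the gap are independent of the probe. Under (11), the event $2^l\le|\hat t-c_k|<2^{l+1}$ forces a centered partial sum of fewer than $2^{l+1}$ scores, starting from $c_k$, to reach $2^l\gamma\sigma/20$ in absolute value. By (Q) and Doob's inequality for fourth moments, this has probability $O(V^2/4^l)$. Thus

$$\mathbb E|\hat t-c_k|\lesssim g\cdot\frac Vn+\sum_{l\ge0}2^l\min\{1,V^2/4^l\}\lesssim V .$$

The intervals $(t-2g,t+2g]$ of the selected points are disjoint. Discard the at most $3f$ blocks that touch a missed boundary or contain the interval of a selected far point. Every other block corresponds to its own estimated segment. Hence

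$$\operatorname{err}\le6nf+\sum_k\ \sum_{t\text{ near }c_k}|\hat t-c_k| .$$

There are at most four near points per boundary, so $\mathbb E[\operatorname{err}]\lesssim KV$. □

## B PROOF OF THEOREM 3.2

Draw a pair $(P,P')$ from a prior. Observe $n$ left samples associated with $P$, then $h$ central samples, then $n$ right samples associated with $P'$. Let $\mathbb P_0$ and $\mathbb P_1$ be the mixture laws in which the central samples belong to the left and right block respectively.

Call the prior *admissible* if $\operatorname{dist}(P,P')\ge\delta$ and either $P$ is deterministic, or some fixed $P_0$ is always at distance at least $\delta$ from both $P$ and $P'$. Call a number $v$ *attained* if some admissible prior satisfies

$$\operatorname{TV}(\mathbb P_0,\mathbb P_1)\lesssim\sqrt{h/v}\qquad\text{for all integers }1\le h\le\varepsilon n/32 .$$

Bounded numbers are attained trivially. If two numbers are attained, so is any number bounded by a constant times their sum.

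**Proposition B.1.** Under the assumptions of Theorem 3.2, $\min\{n,V\}$ is attained.

### B.1 Known subspaces

Take fixed $P,P'$ at distance $\delta$. Since $(I+\lambda P')^{-1}=I-\kappa P'$, we have $\operatorname{KL}(\mathbb P_0\|\mathbb P_1)=h\rho/2$. By Pinsker's inequality, $1/\rho$ is attained.

### B.2 A small rotation in an unknown direction

**Lemma B.2.** If $n\ge n_*/8$, then $ab/(n\delta^2)$ is attained.

*Proof.* Note that $ab/n\le8\min\{a,b\}\le8r/\kappa^2$. If $\delta>r/2$, then (4) gives $ab/(n\delta^2)\lesssim1+1/\rho$, and Section B.1 suffices.

Otherwise, put $\sin^2\theta=\delta/r\le1/2$ and $p=\max\{d,\bar d\}$. Let $F$ be the $\bar d\times d$ corner of a Haar matrix $O\in O(p)$. All its $r$ singular values equal one. Let $P$ project onto the first $d$ coordinates, and set

$$P'=\begin{pmatrix}I-\sin^2\theta\,F^{\mathrm T}F&\sin\theta\cos\theta\,F^{\mathrm T}\\ \sin\theta\cos\theta\,F&\sin^2\theta\,FF^{\mathrm T}\end{pmatrix}.$$

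Then $\operatorname{dist}(P,P')=\delta$. Let $\mathbb Q=\mathcal N(0,I+\lambda P)$, let $\mathbb M_j$ be the mixture law of $j$ samples associated with $P'$, and put $\mathcal K(j)=\operatorname{KL}(\mathbb M_j\|\mathbb Q^{j})$.

The increment $\mathcal K(j+1)-\mathcal K(j)$ equals $\mathcal K(1)$ plus the mutual information between one sample and $j$ others. By exchangeability it is nondecreasing in $j$. Therefore

$$\operatorname{KL}(\mathbb P_1\|\mathbb P_0)=\mathcal K(n+h)-\mathcal K(n)\le\frac hn\,\mathcal K(2n).\tag{12}$$

Write a sample as $(y,w)\in\mathbb R^d\times\mathbb R^{\bar d}$. Given $F$, its conditional mean is $\mathbb E[w\mid y]=\beta Fy$, where

$$\beta=\frac{\lambda\sin\theta\cos\theta}{1+\lambda\cos^2\theta}\le\kappa\tan\theta .$$

Compare its law with the surrogate $y\sim\mathcal N(0,(1+\lambda)I)$, $\ w\mid y\sim\mathcal N(\beta Fy,I)$. Put $\chi=1-\kappa\sin^2\theta\ge1/2$. The variance of $y$ differs by the factor $\chi$ in $r$ directions, and the conditional variance of $w$ differs by $1/\chi$ in $r$ directions. So the divergence per sample is

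$$\tfrac r2(\chi+\chi^{-1}-2)\le\kappa^2\delta^2/r .$$

Let $\mathbb S$ be the mixture of $2n$ surrogate samples, and let $Y$ be the matrix of $y$-components. It has the same law under $\mathbb S$ and $\mathbb Q^{2n}$. With $F'$ an independent copy of $F$, define

$$\Phi(Y):=\log\mathbb E_{\mathbb S}\Big[\frac{d\mathbb S}{d\mathbb Q^{2n}}\ \Big|\ Y\Big]=\log\mathbb E_{F,F'}\exp\big(\beta^2\langle FY^{\mathrm T}Y,F'\rangle\big).$$

We use the bound $\mathbb Ee^{\langle B,O\rangle}\le e^{3\|B\|_F^2/(2p)}$. To prove it, realize $O$ as the orthogonal polar factor of a standard Gaussian matrix $G$. Then $\mathbb E[G\mid O]=\mu O$, where $\mu$ is the mean of a uniformly chosen singular value. That singular value has second moment $p$ and fourth moment at most $3p^2$, so $\mu^2\ge p/3$ by Hölder's inequality. Jensen's inequality gives the bound. Consequently

$$\Phi(Y)\le3\beta^4r\|Y\|^4/(2p).$$

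Apply the variational formula for relative entropy to $\log(d\mathbb S/d\mathbb Q^{2n})-\Phi(Y)$, whose exponential has $\mathbb S$-mean one. This gives

$$\mathcal K(2n)\le2\operatorname{KL}(\mathbb M_{2n}\|\mathbb S)+\mathbb E_{\mathbb M_{2n}}\Phi(Y)\lesssim\frac{n\kappa^2\delta^2}{r}+\frac{\beta^4r(1+\lambda)^2n^2}{p}\lesssim\frac{n^2\delta^2}{ab}.$$

The middle step uses convexity of relative entropy, (G), and $d\le8n$. The last step uses $rp=d\bar d$ and $ab/n\le8r/\kappa^2$. Now (12) and Pinsker's inequality finish the proof. □

### B.3 Directions hidden below the threshold

Put $(p_0,\beta)=(\bar d,\lambda)$ if $b\ge a$, and $(p_0,\beta)=(d,-\kappa)$ otherwise. Thus $p_0/\beta^2=\max\{a,b\}$. Let $q=\lceil\delta\rceil\le r$ and $p=p_0-2q$.

**Lemma B.3.** If $p\ge p_0/2$ and $n\beta^2\le(1-\varepsilon/2)p$, then $\min\{n,\ n_*^2/(n\delta^2)\}$ is attained.

The proof builds on the likelihood-ratio analysis of subcritical spikes (Onatski et al., 2013; Perry et al., 2018). Here both hypotheses are mixtures, and their first-order terms have to cancel.

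*Proof.* Fix $P_0$. Draw a uniform orthonormal frame $u_1,\dots,u_q,u_1',\dots,u_q'$ in $\ker P_0$ if $b\ge a$, and in $\operatorname{range}P_0$ otherwise. Let $\Pi$ project onto a fixed $q$-dimensional subspace of the other of these two spaces. Set

$$P=P_0\pm\Big(\sum_lu_lu_l^{\mathrm T}-\Pi\Big),\qquad P'=P_0\pm\Big(\sum_lu_l'u_l'^{\mathrm T}-\Pi\Big),$$

with the sign of $\beta$. The three projections have pairwise distance $q$, so the prior is admissible.

**Reduction to one direction.** Pass from $\mathbb P_0$ to $\mathbb P_1$ in $q$ steps, replacing $u_l$ by $u'_l$ for the central samples in step $l$. Within a step, condition on all the other frame vectors. Then $(u,u')=(u_l,u_l')$ is a uniform orthonormal pair in a space of dimension $p+2$. Components outside this space are independent of the rest and have the same law before and after the step.

Inside this space, after rescaling, the left samples have covariance $I+\beta uu^{\mathrm T}$ and the right samples have covariance $I+\beta u'u'^{\mathrm T}$. The central samples switch from the first covariance to the second. We claim that one step has total variation $O(\beta^2\sqrt{nh}/p)$.

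**Likelihood kernels.** For a group of $j$ samples with direction $u$, let $\mathcal L_u$ be the likelihood ratio against standard Gaussians. Its inner product with $\mathcal L_{\tilde u}$ in $L^2$ is a function $\phi(t)$ of $t=\langle u,\tilde u\rangle$. We show that

$$1\le\phi(t)\le(1-t^2)^{-\alpha/2}\tag{13}$$

for a suitable $\alpha$.

If $\beta<0$, then $\phi(t)=(1-\beta^2t^2)^{-j/2}$. Since $\beta^2<1$, (13) holds with $\alpha=j\beta^2$.

If $\beta=\lambda$, write the group as $\sqrt\lambda\,\xi u^{\mathrm T}$ plus noise, with $\xi\sim\mathcal N(0,I_j)$, and condition on $s=|\xi|^2$. With independent uniform unit vectors $v,\tilde v\in\mathbb R^j$,

$$\phi(t)=\mathbb Ee^{\lambda st\langle v,\tilde v\rangle}\in\big[1,\ e^{\lambda^2s^2t^2/(2j)}\big].$$

So (13) holds with $\alpha=\lambda^2s^2/j$, and $\mathbb E\alpha\le3j\beta^2$.

Use subscripts $L,C,R$ for the three groups, and consider the event

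$$\alpha_L,\alpha_R\le(1-\varepsilon/4)p,\qquad\alpha_C\le\varepsilon p/8.\tag{14}$$

It always holds when $\beta<0$. When $\beta=\lambda$, its failure requires one of three $\chi^2_j$ variables to exceed a level $s_0$ with $s_0\ge(1+c)j$ and $s_0^2\gtrsim p/\beta^2$. This has probability $O(e^{-cs_0})=O(\beta^2/p)$, which is within the claimed bound.

**Cancellation.** Let $(\tilde u,\tilde u')$ be an independent copy of $(u,u')$. Let $t_{11},t_{12},t_{21},t_{22}$ be the four inner products between the pairs. Put $\Omega=\phi_L(t_{11})\phi_R(t_{22})\ge1$ and $\psi_{ij}=\phi_C(t_{ij})-1\ge0$. The squared $L^2$ distance between the two mixture likelihood ratios is

$$\mathbb E\big[\Omega(\psi_{11}+\psi_{22}-\psi_{12}-\psi_{21})\big]\le\mathbb E\big[(\Omega-1)(\psi_{11}+\psi_{22})\big],\tag{15}$$

because the four $t_{ij}$ have the same marginal law.

If $t$ is a coordinate of a uniform unit vector in $\mathbb R^{l}$, then $-\log(1-t^2)$ has density proportional to $e^{-(l-1)x/2}(1-e^{-x})^{-1/2}$. It is therefore stochastically dominated by an exponential variable of rate $(l-1)/2$. Given $u,u',\tilde u$, the vector $\tilde u'$ is uniform on the unit sphere of $\tilde u^\perp$. Hence the two variables $-\log(1-t_{ii}^2)$ are jointly dominated by independent exponentials $\xi_1,\xi_2$ of rate $p/2$.

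Use (13), (14) and $e^x-1\le xe^x$. The right side of (15) is then at most

$$\frac{(\alpha_L+\alpha_R)\alpha_C}{4}\ \mathbb E\Big[(\xi_1+\xi_2)^2e^{(1-\varepsilon/8)p(\xi_1+\xi_2)/2}\Big]\lesssim\frac{(\alpha_L+\alpha_R)\alpha_C}{p^2}.$$

Taking square roots and averaging over the independent $\alpha$'s proves the claim.

Summing the $q$ steps gives $\operatorname{TV}(\mathbb P_0,\mathbb P_1)\lesssim q\sqrt{nh}/n_*$, so $n_*^2/(nq^2)$ is attained. If $\delta\ge1$, then $q\le2\delta$. If $\delta<1$, then $n_*^2/(nq^2)\ge n$. □

### B.4 Proof of Proposition B.1

For $n>n_*$, Section B.1 and Lemma B.2 suffice. Let $n\le(1-\varepsilon)n_*$ and put $\mu=\max\{a,b\}$. We must attain $\min\{n,n_*^2/(n\delta^2)\}$. Lemma B.2 does so whenever

$$n\ge\mu/4\quad\text{and}\quad\min\{a,b\}\gtrsim\mu.\tag{16}$$

*Case 1: $p_0\le8/\varepsilon$.* Then $\delta\lesssim1$, and (4) gives $n\lesssim\kappa^{-2}\lesssim1+1/\rho$. Section B.1 suffices.

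*Case 2: $q\le\varepsilon p_0/8$.* Then $p\ge(1-\varepsilon/4)p_0$. Lemma B.3 applies if $n\le\mu/4$. It also applies if $\min\{a,b\}\le\varepsilon\mu/8$, since then $n\le(1-7\varepsilon/8)\mu$. Otherwise (16) holds.

*Case 3: $q>\varepsilon p_0/8>1$.* Then $\delta\ge q/2\gtrsim p_0$. If $\lambda\ge1$, then $n_*\le8p_0\lesssim\delta$, and the target is bounded.

If $\lambda<1$, then $p_0\ge D/5$, so $q\le2\delta\le D/20\le p_0/4$. Lemma B.3 therefore applies when $n\le\mu/4$. For larger $n$, condition (16) holds because $\min\{a,b\}\ge\delta/\lambda^2\gtrsim\mu$. □

### B.5 From one boundary to $K$ blocks

Take the prior of Proposition B.1 and $h=\lfloor c\min\{n,V\}\rfloor$, with $c$ so small that $h\le\varepsilon n/32$ and $\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le1/2$. If $h=0$, the theorem is trivial.

Concatenate independent pairs of blocks from this prior, assigning each central group by an independent fair coin. If $P$ is random, insert a block of length $n$ with projection $P_0$ after each pair. Stop after $K$ blocks, giving length $n$ to a final unpaired block. By admissibility this is always a valid instance, and it contains at least $K/4$ complete pairs.

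Given any labeling, guess that a central group belongs to the left block if its most frequent label equals that of the $n$ left samples. The pairs are independent, so each guess is wrong with probability at least $(1-\operatorname{TV})/2\ge1/4$.

A wrong guess forces at least $h/2$ mislabeled samples in these two groups, under every matching of labels to blocks. Otherwise both groups would have correctly labeled strict majorities, and the guess would be right. Hence $\mathcal R\ge h/32$. □

## C PROOF OF THEOREM 3.3

Put $\bar V=\min\{n,V\}$. We may assume $n\ge32/\varepsilon$. Use the prior of Proposition B.1 with $h=1$, so that $\operatorname{TV}(\mathbb P_0,\mathbb P_1)\lesssim\bar V^{-1/2}$.

Let $f_L$ and $f_R$ be the fractions of left and right samples that receive label 1. Let $z$ indicate that the central sample receives label 1. Under $\mathbb P_0$, the central and left samples are exchangeable. Since the method is order-blind, their labels are exchangeable conditionally on $f_R$. Conditioning also on the number of ones among them, and arguing symmetrically under $\mathbb P_1$, gives

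$$\mathbb E_0[(z-f_L)(f_L-f_R)]=O(1/n),\qquad\mathbb E_1[(z-f_R)(f_L-f_R)]=O(1/n).$$

Replacing $\mathbb E_1$ by $\mathbb E_0$ changes the second expectation by at most $2\operatorname{TV}(\mathbb P_0,\mathbb P_1)$. Subtracting the first then yields

$$\mathbb E_0(f_L-f_R)^2\lesssim\bar V^{-1/2}.$$

The accuracy under the better of the two matchings is at most $\tfrac12+\tfrac12|f_L-f_R|+1/n$. Its mean under $\mathbb P_0$ is therefore at most $\tfrac12+C\bar V^{-1/4}$, and some instance in the support of the prior satisfies the same bound. □
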